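# A SHORT CONVERGENCE PROOF FOR NEWTON'S METHOD ON STRONGLY CONVEX SEMI-INFINITE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak, Mayne and Higgins extended Newton's method to the minimization of a maximum of infinitely many uniformly strongly convex functions with uniformly Lipschitz Hessians. They proved that the infinite sequences it constructs converge with Q-rate at least 3/2, locally with unit steps and globally with Armijo steps. For functions that are Lipschitz in the maximization variable, they showed that their rules for inexact minimization and adaptive discretization preserve this rate.

This paper derives all of these convergence theorems from two short lemmas about a single step. The only tools are Taylor's formula and the inequality that defines strong convexity. The original upper bound on the Hessians and two of the original Lipschitz conditions are not needed.

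## KEY WORDS

Semi-infinite minimax, Newton's method, strong convexity, adaptive discretization, rate of convergence.

## 1. INTRODUCTION

The aim of this paper is to give a short, self-contained proof of the main result of Polak, Mayne and Higgins [8, Theorem 5.2]. That result concerns strongly convex semi-infinite minimax problems with Lipschitz data. It states that every infinite sequence constructed by their implementable global Newton method converges to the solution with Q-rate at least 3/2. Our argument also yields their theorems on the local and conceptual methods [8, Theorems 2.1, 3.1, 3.2, 4.1 and 4.2].

The idea of [8], which we retain, is to set the cubic error of the Newton model against the quadratic growth of the cost. For consecutive distances $e$, $e_+$ to the solution, it gives

$$e_+^2\le C\,[(e+e_+)^3+e^3]. \tag{1.1}$$

Every large $e_+$ satisfies (1.1), so one must show by other means that the iterates are near the solution. For this, and for the step size, [8] uses Berge's maximum theorem, generalized gradients, Carathéodory multipliers, perturbation estimates for the discretized solutions and search directions, and an accumulation point analysis of an abstract algorithm model.

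We obtain instead an inequality that holds along a whole interval. If $d$ is the length of the Newton step, then

$$r^2\le C\,(d+r)^3\qquad\text{for every } r\in[0,e_+]. \tag{1.2}$$

For small $d$, this inequality fails when $r$ is slightly larger than $d/2$, so $e_+\le d/2$. Hence a short step lands near the solution, with no prior information on where it started. A long step lowers the discretized cost by a fixed amount, and this can happen only finitely often. Convergence and its rate follow together, and none of the tools listed above is required.

Several ingredients have precedents. Locating a minimizer by moving along a segment is the device in the argmin lemma of Hjort and Pollard [5, Lemma 2]. Drusvyatskiy, Ioffe and Lewis [4] use the step length to certify near-stationarity for general Taylor-like models, by way of Ekeland's principle. Doikov and Nesterov give short function value arguments, including comparison with points on a segment to the solution; see [2, Lemma 1 and Theorem 4] and [3, Theorem 5]. Their models are regularized so as to majorize the cost, which the models of [8] need not do. Our Lemma 2.2 adapts the line search argument of Lee and Wright [6, Lemma 3]. The division into a damped phase and a unit step phase is classical for smooth problems [1, Section 9.5.3]. Second order minimax methods are treated further in [7], and [9] obtains the rate 3/2 for generalized minimax problems. Our detailed comparison is with [8]; we have not examined the proofs in [7] and [9].

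Three features make the present proof short: *(i)* inequality (1.2) needs no localization of the iterates; *(ii)* the computed step is compared directly with the solution of the original problem, so that exact, inexact and discretized steps are handled at once; and *(iii)* one correction term makes the cost monotone under mesh refinement. Section 2 proves the two lemmas, Sections 3 and 4 deduce the local and global theorems, and Section 5 records which hypotheses have been removed.

## 2. THE NEWTON STEP

Let $\mathbf q\triangleq\{1,\dots,q\}$ and let $T\subset\mathbb R$ be nonempty and compact. The problem is

$$\mathbf P:\quad\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{j\in\mathbf q}\max_{t\in T}\phi^j(x,t). \tag{2.1}$$

**Assumption 2.1:** The functions $\phi^j$, $\nabla_x\phi^j$, $\phi^j_{xx}$ exist and are continuous on $\mathbb R^n\times T$. There are $m,L>0$ such that, for all $j,t,x,z,h$,

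$$\langle h,\phi^j_{xx}(x,t)h\rangle\ge m\|h\|^2,\qquad \|\phi^j_{xx}(z,t)-\phi^j_{xx}(x,t)\|\le L\|z-x\|. \tag{2.2}$$

**Assumption 2.2 (for discretization only):** $T=[0,1]$, and there is an $L'\ge0$ such that $|\phi^j(x,t)-\phi^j(x,t')|\le L'|t-t'|$ for all $j,x,t,t'$.

For a positive integer $N$, put $T_N\triangleq\{0,1/N,\dots,1\}$. We also allow $N=\infty$, with $T_\infty\triangleq T$ and $1/\infty\triangleq0$. Assumption 2.1 is in force throughout. Assumption 2.2 is in force whenever a finite $N$ occurs; otherwise we put $L'=0$. Define

$$\psi_N(x)\triangleq\max_{j\in\mathbf q}\max_{t\in T_N}\phi^j(x,t), \tag{2.3a}$$

$$\hat\psi_N(z\mid x)\triangleq\max_{j\in\mathbf q}\max_{t\in T_N}\Big\{\phi^j(x,t)+\langle\nabla_x\phi^j(x,t),z-x\rangle+\tfrac12\langle z-x,\phi^j_{xx}(x,t)(z-x)\rangle\Big\}. \tag{2.3b}$$

In particular, $\psi_\infty=\psi$.

**Proposition 2.1:** Let $f$ be $\psi_N$ or $\hat\psi_N(\cdot\mid x)$. For all $u,v,x,z\in\mathbb R^n$ and $\tau\in[0,1]$,

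$$f((1-\tau)u+\tau v)\le(1-\tau)f(u)+\tau f(v)-\frac m2\tau(1-\tau)\|u-v\|^2, \tag{2.4a}$$

$$|\psi_N(z)-\hat\psi_N(z\mid x)|\le\frac L6\|z-x\|^3, \tag{2.4b}$$

$$\psi_N(z)\le\psi(z)\le\psi_N(z)+\frac{L'}{2N}. \tag{2.4c}$$

**Proof:** Each $\phi^j(\cdot,t)$ and its quadratic Taylor polynomial at $x$ have Hessians bounded below by $mI$, so both satisfy (2.4a). By Taylor's formula, they differ at $z$ by at most $L\|z-x\|^3/6$. Both properties pass to maxima. Finally, (2.4c) holds because $T_N\subset T$ and every point of $T$ is within $1/(2N)$ of $T_N$. □

Being finite and strongly convex, these functions are continuous and have unique minimizers. Let $x^*$ be the minimizer of $\psi$.

Fix $K>0$ and $\alpha,\beta\in(0,1)$. The next definition collects the acceptance tests (5.3a–d) of [8, Algorithm 5.2].

**Definition 2.1:** A vector $h$ is *admissible at* $(x,N)$ if, for some $\varepsilon\ge0$,

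$$\hat\psi_N(x+h\mid x)\le\min_z\hat\psi_N(z\mid x)+\varepsilon, \tag{2.5a}$$

$$\Delta\triangleq\hat\psi_N(x+h\mid x)-\psi_N(x)\le-2\varepsilon, \tag{2.5b}$$

$$\varepsilon\le\|h\|^3,\qquad K/N\le\|h\|^3. \tag{2.5c}$$

Its *Armijo step size* is the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\psi_N(x+\lambda h)-\psi_N(x)\le\alpha\lambda\Delta. \tag{2.6}$$

The exact Newton step, which minimizes $\hat\psi_\infty(x+h\mid x)$ over $h$, is admissible at $(x,\infty)$ with $\varepsilon=0$, because $\hat\psi_\infty(x\mid x)=\psi(x)$.

The analysis uses three constants, none of which depends on $x$ or $N$:

$$c\triangleq1+\frac L3+\frac{L'}{2K},\qquad \delta\triangleq\frac{(1-\alpha)m}{54c},\qquad \gamma\triangleq\frac{\alpha\beta m\delta^2}{8}. \tag{2.7}$$

**Lemma 2.1:** If $h$ is admissible at $(x,N)$ and $\|h\|\le\delta$, then

$$\|x+h-x^*\|\le\tfrac12\|h\|\le\|x-x^*\|, \tag{2.8a}$$

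$$\delta\,\|x+h-x^*\|^2\le\|x-x^*\|^3. \tag{2.8b}$$

**Proof:** Write $y=x+h$, $d=\|h\|$, $e=\|x-x^*\|$ and $e_+=\|y-x^*\|$. For every $z$,

$$\begin{aligned}
\psi(y)&\le\hat\psi_N(y\mid x)+\frac L6d^3+\frac{L'}{2N}\\
&\le\hat\psi_N(z\mid x)+\Big(1+\frac L6+\frac{L'}{2K}\Big)d^3\\
&\le\psi(z)+c\,(d+\|z-y\|)^3.
\end{aligned} \tag{2.9a}$$

The first line uses (2.4b, c), the second uses (2.5a, c), and the third uses (2.4b, c) and $\|z-x\|\le d+\|z-y\|$.

Take $z=(1-\tau)y+\tau x^*$ with $0\le\tau<1$, and put $r=\|z-y\|=\tau e_+$. Apply (2.4a) to $\psi$, bound $\psi(x^*)$ by $\psi(z)$, and divide by $1-\tau$. This gives

$$\psi(y)-\psi(z)\ge\frac m2\tau e_+^2\ge\frac m2r^2. \tag{2.9b}$$

Since $\delta\le m/(54c)$, (2.9a) and (2.9b) yield

$$\delta r^2\le\Big(\frac{d+r}{3}\Big)^3\qquad\text{for all } r\in[0,e_+], \tag{2.9c}$$

where the endpoint is included by continuity.

Inequality (2.9c) fails on the nonempty interval $d/2<r<\delta$, since there its right side is less than $r^3<\delta r^2$. Therefore $e_+\le d/2$, and so $e\ge d-e_+\ge d/2$. This is (2.8a). It implies $(d+e_+)/3\le e$, so (2.9c) with $r=e_+$ gives (2.8b). □

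**Lemma 2.2:** If $h$ is admissible at $(x,N)$, then its Armijo step size $\lambda$ exists, and:

*(a)* if $\|h\|\le\delta$, then $\lambda=1$ and $\psi_N(x+h)\le\psi_N(x)$;

*(b)* if $\|h\|>\delta$, then $\psi_N(x+\lambda h)\le\psi_N(x)-\gamma$.

**Proof:** Write $d=\|h\|$. By (2.5b), (2.5a) and (2.4a), in that order,

$$\tfrac32\Delta\le\Delta-\varepsilon\le\hat\psi_N(x+\tfrac12h\mid x)-\psi_N(x)\le\tfrac12\Delta-\frac m8d^2. \tag{2.10a}$$

Hence $\Delta\le-md^2/8$. For $s\in(0,1]$ with $sd\le\delta$, (2.4a, b) give

$$\psi_N(x+sh)-\psi_N(x)\le s\Delta+\frac L6s^3d^3\le s\,(\Delta+c\delta d^2)\le\alpha s\Delta, \tag{2.10b}$$

because $c\delta d^2\le(1-\alpha)md^2/8\le-(1-\alpha)\Delta$. Thus $\lambda$ exists, and *(a)* holds.

If $d>\delta$, then either $\lambda=1$ or $\lambda/\beta$ fails (2.6). In both cases $\lambda d>\beta\delta$, so $\alpha\lambda\Delta\le-\alpha m\lambda d^2/8\le-\gamma$. This proves *(b)*. □

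## 3. THE LOCAL NEWTON METHOD AND ITS IMPLEMENTATIONS

**Algorithm 3.1 (Local Method).**

*Data:* $x_0\in\mathbb R^n$, $N_0\in\{1,2,\dots\}\cup\{\infty\}$.

*Step 0:* Start with $i=0$.

*Step 1:* Find $N_{i+1}\ge N_0$ and a vector $h_i$ admissible at $(x_i,N_{i+1})$.

*Step 2:* Put $x_{i+1}=x_i+h_i$, increase $i$ by one, and return to Step 1. □

**Theorem 3.1:** Let Assumption 2.1 hold, and also Assumption 2.2 if $N_0<\infty$. There are $\rho>0$ and $N^*<\infty$ such that, if $\|x_0-x^*\|\le\rho$ and $N_0\ge N^*$, then every infinite sequence constructed by Algorithm 3.1 converges to $x^*$ and satisfies, for all $i$,

$$\|x_{i+1}-x^*\|\le\delta^{-1/2}\,\|x_i-x^*\|^{3/2}. \tag{3.1}$$

**Proof:** Choose $\rho\in(0,\delta/2]$ and $N^*$ so that $\psi(x)-\psi(x^*)+L'/(2N^*)<\gamma$ whenever $\|x-x^*\|\le\rho$. If $\|x_i-x^*\|\le\rho$, then (2.4c) shows that $\psi_{N_{i+1}}(x_i)-\min\psi_{N_{i+1}}<\gamma$. By Lemma 2.2*(b)*, this forces $\|h_i\|\le\delta$. Now (2.8b) gives (3.1), and hence $\|x_{i+1}-x^*\|\le\|x_i-x^*\|/\sqrt2$. The theorem follows by induction. □

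**Comment 3.1:** Here $\alpha$ and $\beta$ enter only the analysis and may be taken to be $1/2$. The three local theorems of [8] are special cases. Exact steps with $N_0=\infty$ give [8, Theorem 2.1]. Taking $T$ to be a fixed finite grid, with $N_0=\infty$ and inexact steps, gives [8, Theorem 4.1]. Taking $T=[0,1]$ and $N_0<\infty$ gives [8, Theorem 4.2]. □

## 4. THE GLOBAL NEWTON METHOD AND ITS IMPLEMENTATION

**Algorithm 4.1 (Global Method).**

*Data:* $x_0\in\mathbb R^n$, $N_0\in\{1,2,\dots\}\cup\{\infty\}$.

*Step 0:* Start with $i=0$.

*Step 1:* Find $N_{i+1}\in\{N_i,2N_i,4N_i,\dots\}$ and a vector $h_i$ admissible at $(x_i,N_{i+1})$.

*Step 2:* Let $\lambda_i$ be the Armijo step size of $h_i$.

*Step 3:* Put $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and return to Step 1. □

The main theorem does not depend on Section 3.

**Theorem 4.1:** Let Assumption 2.1 hold, and also Assumption 2.2 if $N_0<\infty$. For any $x_0$ and $N_0$, every infinite sequence constructed by Algorithm 4.1 converges to $x^*$ with Q-rate at least 3/2. More precisely, $\lambda_i=1$ and (3.1) hold for all $i$, with at most

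$$\frac{\psi(x_0)-\psi(x^*)+L'/N_0}{\gamma} \tag{4.1}$$

exceptions.

**Proof:** Put $V_N\triangleq\psi_N+L'/N$. By (2.4c),

$$\psi\le V_{2N}\le\psi+\frac{L'}{2N}\le V_N. \tag{4.2}$$

So doubling $N$ never increases $V_N$. By Lemma 2.2, the sequence $V_{N_i}(x_i)$ is therefore nonincreasing, and it drops by at least $\gamma$ whenever $\|h_i\|>\delta$. It starts at no more than $\psi(x_0)+L'/N_0$ and is bounded below by $\psi(x^*)$. Hence the number of indices with $\|h_i\|>\delta$ is at most (4.1).

At every other index, Lemma 2.2 gives $\lambda_i=1$, and Lemma 2.1 gives both (3.1) and $\|x_{i+1}-x^*\|\le\delta/2$. Consequently $\|x_{i+1}-x^*\|\le\|x_i-x^*\|/\sqrt2$ for all large $i$, and $x_i\to x^*$. □

**Comment 4.1:** Exact steps with $N_0=\infty$ give [8, Theorems 3.1 and 3.2]. The implementable method [8, Algorithm 5.2] halves $\varepsilon$ and doubles $N$ until (2.5a–c) hold and, in addition, the Armijo step lowers $\psi_N$ by at least $1/N$. This is one way of carrying out Step 1, so Theorem 4.1 contains [8, Theorem 5.2].

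The additional test is not needed for convergence, for the rate, or to make $N_i\to\infty$. Indeed, (2.5c) and (2.8a) give $K/N_{i+1}\le8\|x_i-x^*\|^3$ for all large $i$. □

**Comment 4.2:** Like the theorems of [8], Theorems 3.1 and 4.1 concern infinite sequences of iterates. The inner loops of the implementations in [8] can cycle at an iterate that exactly minimizes the current $\psi_N$; compare [8, Comment 4.2]. □

## 5. CONCLUSION

Under Assumptions 2.1 and 2.2, the convergence theorems for all five Newton methods of [8] follow from one alternative. An admissible step of length at most $\delta$ is accepted in full and satisfies the estimate of order 3/2. A longer one, after the line search, lowers the discretized cost by at least $\gamma$.

The proof dispenses with three hypotheses of [8]: the upper bound on the Hessians in its (2.2), and the Lipschitz continuity in $t$ of the gradients and of the Hessians in its (4.1b) and (4.1c). It also supplies an explicit rate constant and the bound (4.1) on the number of damped steps.
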